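# A Tight Kernel Evaluation Bound for Least Squares SVMs with Subquadratic Memory and Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

*This paper studies how often a kernel matrix must be recomputed when a Least Squares SVM is trained on $m$ examples with $o(m^2)$ bits of memory. For general bounded kernels, fixed regularization $C\ge1$, fixed small tolerance $\epsilon$ and $m\to\infty$, we prove that $\Omega(m^2\sqrt C\ln(1/\epsilon))$ kernel evaluations are necessary. Computation is unrestricted. The bound covers algorithms that read entries in any predetermined or random order, choose adaptively among $o(m)$ lists of entries, or choose rows adaptively without using the labels. With sufficiently many target vectors it covers every rule for choosing rows. For the formulation without threshold, a known algorithm attains it. For one target vector and unrestricted choice of rows we prove a weaker result: no fixed multiple of $m^2$ evaluations achieves every inverse polynomial tolerance.*

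## 1 Introduction

Kernel ridge regression (Saunders et al., 1998) and the Least Squares SVM, or LS-SVM (Suykens and Vandewalle, 1999), lead to a dense linear system with one equation per example. For large problems the matrix is not stored, and its entries are recomputed whenever they are needed. Keerthi and Shevade (2003) therefore used the number of kernel evaluations to compare their SMO algorithm with the conjugate gradient (CG) method. They found that the cost of SMO is quadratic in the number $m$ of examples, and that both methods become expensive at large values of the regularization parameter $C$. An algorithm that stores the matrix needs only $m(m+1)/2$ evaluations, whatever the value of $C$. It is natural to ask whether a better method could avoid the growth in $C$ with much less memory.

We show that, for wide classes of algorithms, it cannot. For fixed $C$ and small fixed $\epsilon$, subquadratic memory forces $\Omega(m^2\sqrt C\ln(1/\epsilon))$ evaluations. The algorithm may store arbitrary functions of the entries it has seen, and may revisit entries in different groupings. The only other restriction concerns how far its choice of entries depends on the data (Theorem 1). The tight bound does not cover label-dependent row selection with a single target vector, which is what the original SMO algorithm uses. For that case we prove only the weaker Theorem 3.

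Earlier lower bounds are of several kinds. Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) count the kernel entries that must be inspected, so their bounds cannot exceed $m^2$. Nemirovsky and Yudin (1983), Simchowitz (2018), Braverman et al. (2020) and Dereziński et al. (2026) bound the number of matrix-vector products. The last of these obtains the sharp order $\sqrt\kappa\ln(1/\epsilon)$ for randomized methods and condition number $\kappa$, but such bounds do not apply when entries can be read. Memory lower bounds are known for a single pass over equations (Dagan et al., 2019), for fresh random equations (Sharan et al., 2019; OpenAI, 2026), and for first order convex optimization (Marsden et al., 2022; Menart et al., 2026). The time-space tradeoffs of Borodin and Cook (1982) and Abrahamson (1991) allow arbitrary rereading, but give nothing beyond the input size once the solution vector fits in memory.

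Our proof expands the solution as a sum over walks through the matrix. With few evaluations, the entries of most long walks are never read in the order of the walk. We group the walks by the times at which their entries are read. Each group then becomes a communication problem whose players speak in the wrong order. Extracting a communication problem from a pattern of accesses is an idea of Alon and Maass (1988) and Beame et al. (2001). A single such problem involves too little of the matrix to affect the solution at a fixed tolerance. The new step is to cover almost all walks by such problems and add the estimates. The analysis of one group follows the induction for pointer chasing (Nisan and Wigderson, 1993). It spreads the cost of a stored message over independent copies, as Viola and Wigderson (2009) do. Deformed Wigner matrices were used as hard instances by Simchowitz (2018), and the relation between walks and Chebyshev polynomials is standard (Sodin, 2007).

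Section 2 gives the model, the main theorem and the matching algorithm. Section 3 constructs the hard problems. Sections 4 and 5 contain the two main estimates, and section 6 combines them. Unrestricted selection of rows is treated in section 7 and the threshold parameter in section 8. Section 9 concludes.

## 2 Problem Formulation

Let $K_{ij}=k(x_i,x_j)$ be the kernel matrix. We assume only that $K$ is positive semidefinite and $K_{ii}\le1$. Put $\tilde K=K+I/C$. Until section 8 we omit the threshold parameter. The dual problem for a target vector $y$ is then

$$\max\ f(\alpha)=-\tfrac12\alpha^T\tilde K\alpha+y\cdot\alpha .\tag{2.1}$$

Its solution is $\alpha^\star=\tilde K^{-1}y$, with value $f^\star$. Write $\|\alpha\|_{\tilde K}^2=\alpha^T\tilde K\alpha$. We require

$$f^\star-f(\alpha)\le\epsilon f^\star,\qquad\text{equivalently}\qquad \|\alpha-\alpha^\star\|_{\tilde K}^2\le\epsilon\|\alpha^\star\|_{\tilde K}^2 .\tag{2.2}$$

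The duality gap criterion of Keerthi and Shevade implies (2.2), so our lower bounds apply to it as well. Multiclass and multi-output problems have $q$ target vectors $Y=[y_1,\dots,y_q]$ with a common $K$. The usual case is $q=1$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and all projections are orthogonal.

An *algorithm* has a state of $S$ bits. It has free access to $Y$, to the step number, and to unlimited random coins. In each step it requests one entry of $K$, receives its exact value, and updates its state by an arbitrary measurable rule. Its output is determined by the final state, $Y$ and the coins. Its *cost* is the maximum number of requests. It is *$\epsilon$-accurate* if, for every $K$ and $Y$, each column of the output satisfies (2.2) with probability at least $2/3$.

We say that the algorithm *has $\Lambda$ lists* if, for each value of the coins, there are $\Lambda$ sequences of index pairs such that the sequence of requests is always a concatenation of these. Lists may overlap, repeat entries and be reused. The next list may be chosen by any rule. One list already permits every order that is independent of the data, as in CG, SOR and uniformly randomized coordinate methods. A *row algorithm* is one whose lists are the $m$ rows. These are restrictions on the program, so they hold whatever values it receives.

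**Theorem 1.** *Fix $C\ge1$ and $\epsilon\le1/100$ with $\sqrt C\ln(1/\epsilon)\ge18$. There is $\gamma=\gamma(C,\epsilon)>0$ such that the following holds for each fixed $q$ and all large $m$. Suppose an $\epsilon$-accurate algorithm uses at most $\gamma m^2$ bits and satisfies one of these conditions:*

*(a) it has at most $\gamma m$ lists;*

*(b) it is a row algorithm and $q\ge1/\gamma$;*

*(c) it is a row algorithm whose sequence of rows, for given $K$ and coins, is the same for all $Y$.*

*Then its cost exceeds $c_0m^2\sqrt C\ln(1/\epsilon)$, where $c_0>0$ is an absolute constant.*

Case (a) includes fully adaptive choice among fixed blocks of $\lceil2/\gamma\rceil$ rows. Case (c) includes pivoting and sampling rules that are driven by kernel values.

Let us compare this with known algorithms. Put $F=\tilde K\alpha-y$. A step of SMO without threshold reads one row and increases $f$ by

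$$\max_i\frac{F_i^2}{2\tilde K_{ii}}\ \ge\ \frac{\|F\|^2}{2m(1+1/C)}\ \ge\ \frac{f^\star-f}{m(1+C)} .$$

Hence its cost is $O(m^2C\ln(1/\epsilon))$.

Accelerated coordinate descent does better. For an objective with coordinate Lipschitz constants at most $L_0$ and strong convexity constant $\mu$, Lin et al. (2015) show that the expected error after $s$ uniformly chosen coordinates is at most $2(1-\sqrt{\mu/L_0}/m)^s$ times the initial error. Here $L_0/\mu=1+C$, so $O(m\sqrt C\ln(1/\epsilon))$ rows suffice, and the same rows serve all targets. The method stores $O(qm)$ numbers. Its analysis contracts, in expectation, a positive definite quadratic form in the error of the state. Rounding errors therefore only add up in mean square norm, and $O(\log m)$ bits per number are enough. This is a row algorithm with a data-independent order. *Thus the bound of Theorem 1 is attained in all three cases.*

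## 3 A Hard Kernel Matrix

Let $G$ be symmetric, with zero diagonal and independent $N(0,1/m)$ entries above the diagonal. Let $Y$ have independent uniform $\pm1$ entries, independent of $G$. Define

$$K=\tfrac14\left[(2+1/C)I-G-YY^T/m\right].\tag{3.1}$$

Since $Y$ is known, evaluating $K_{ij}$ amounts to reading $G_{ij}$.

We use two standard facts (Anderson et al., 2010). First, $\|G\|\to2$ in probability. Second, the spectral distribution of $G$ converges to the semicircle law $\omega$ on $[-2,2]$, both in probability and in expected moments. Let $g$ be continuous near $[-2,2]$. Given $G$, the number $y_l^Tg(G)y_{l'}$ has mean $\delta_{ll'}\operatorname{tr}g(G)$ and variance at most $2\|g(G)\|_F^2$. So, for fixed $q$,

$$\frac1mY^Tg(G)Y\ \to\ \Big(\int g\,d\omega\Big)I_q\quad\text{in probability.}\tag{3.2}$$

Let $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. These monic Chebyshev polynomials are orthonormal for $\omega$. If $z=\rho+1/\rho$ with $0<\rho<1$, then

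$$\frac1{z-x}=\sum_{j\ge0}\rho^{j+1}U_j(x),\qquad U_j^2=U_0+U_2+\dots+U_{2j}.\tag{3.3}$$

In particular $\int(z-x)^{-1}d\omega<1$ for every $z>2$. Taking $z=2+1/C$, (3.2) and a Schur complement show that $K$ is positive definite with probability tending to one. Its diagonal is below one, so it is an admissible kernel matrix.

From now on let $z=2+5/C$, so that $\tilde K=(zI-G-YY^T/m)/4$. Since $z\le7$ and $z=2\cosh\ln(1/\rho)$,

$$\rho\ge1/7,\qquad \ln(1/\rho)\le\sqrt{5/C}.\tag{3.4}$$

An accurate solution must correlate with a polynomial of high degree in $G$.

**Lemma 1.** *Let $n\ge1$ satisfy $\rho^{2n}\ge3\sqrt\epsilon$, and put $v_l=U_{2n}(G)y_l$. With probability tending to one, every $l$ and every $\alpha$ satisfying (2.2) for $y_l$ obey*

$$(v_l\cdot\alpha)^2/\|\alpha\|^2\ \ge\ \epsilon m/(3C).$$

**Proof.** With $R=(zI-G)^{-1}$, the Woodbury formula gives

$$\tilde K^{-1}=4\left[R+\tfrac1mRY(I-Y^TRY/m)^{-1}Y^TR\right].\tag{3.5}$$

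Put $\theta=4\rho/(1-\rho)\ge2/3$. By (3.2), (3.3) and (3.5),

$$\frac{\|\alpha^\star\|_{\tilde K}^2}m\to\theta,\qquad \frac{v_l\cdot\alpha^\star}m\to\theta\rho^{2n},\qquad \frac{v_l^T\tilde K^{-1}v_l}m\to4\sum_{j=0}^{2n}\rho^{2j+1}+\frac{4\rho^{4n+2}}{1-\rho}.$$

The last limit is at most $\theta[1/(1+\rho)+\rho]\le3\theta/2$. So (2.2) and the Cauchy–Schwarz inequality give

$$v_l\cdot\alpha\ \ge\ \big(3-\sqrt{3/2}-o(1)\big)\sqrt\epsilon\,\theta m\ \ge\ 1.7\sqrt\epsilon\,\theta m .$$

Also $\|\alpha\|^2\le C\|\alpha\|_{\tilde K}^2\le(4+o(1))C\theta m$. These two bounds imply the claim. ■

## 4 Expansion in Walks

The main step is to show that this correlation cannot be obtained cheaply.

**Theorem 2.** *Fix $n\ge1$, $p>0$ and $\beta<1/2$ with $(6p/n)^n\le\beta$. There is $\gamma>0$ such that the following holds for each fixed $q$. Consider an algorithm that reads at most $pm^2$ entries of $G$, uses at most $\gamma m^2$ bits, and satisfies (a) or (b) of Theorem 1. Let $P$ be the projection onto the column space of its $m\times q$ output. Then*

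$$\|P\,U_{2n}(G)Y\|_F^2\le49\beta mq$$

*with probability tending to one as $m\to\infty$, uniformly over such algorithms.*

The proof occupies this section and the next two. We fix the coins. Constants may depend on $n$, $p$ and $\beta$, but not on $q$, $m$ or the algorithm. The meaning of "large $m$" may also depend on $q$.

We use the following consequence of the inequality of Hsu et al. (2012). If $x$ has independent standard normal or uniform $\pm1$ entries, then for any matrix $B$ and $s>0$,

$$\Pr\left(\|Bx\|^2>2\|B\|_F^2+3s\|B\|^2\right)\le e^{-s}.\tag{4.1}$$

Choose integers $t\ge6n^2p^2/\beta$ and $L\ge2(2n+1)^2/\beta$. Divide the run into $t$ consecutive *epochs* of at most $\ell=m\lceil pm/t\rceil$ requests, filling each before starting the next. Let $E_\tau$ be the set of unordered off-diagonal pairs requested in epoch $\tau$. We call $(E_1,\dots,E_t)$ the *plan* of the run.

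In case (a), each $E_\tau$ is a union of complete lists and at most two segments of lists. In case (b), it is a union of rows. So the number of possible plans is at most

$$2^{\gamma tm+O(\log m)}\ \text{ in case (a)},\qquad 2^{tm}\ \text{ in case (b)}.\tag{4.2}$$

Fix a plan. The *signature* of a pair $\{i,j\}$ is the set of $\tau$ for which $\{i,j\}\in E_\tau$. Divide $\{1,\dots,m\}$ into $L$ fixed classes of nearly equal size, called *colors*. A *block* is specified by two different colors and a signature. It is the $m\times m$ matrix that keeps $G_{ij}$ when $i$ has the first color, $j$ has the second, and $\{i,j\}$ has that signature. Its other entries are zero.

Put $D=8\cdot4^t$. Let $\mathcal D$ be the set of $G$ such that $G$ and all its blocks have norm at most $D$. We claim that

$$\Pr(G\in\mathcal D\text{ for every possible plan})\to1.\tag{4.3}$$

In case (b), the signature of $\{i,j\}$ is determined by the sets of epochs that read rows $i$ and $j$. Each block is thus a sum of at most $4^t$ submatrices of $G$, and $\|G\|\le3$ suffices. In case (a), a block $X$ has independent centered normal entries of variance at most $1/m$. A union bound over two $1/4$-nets of the sphere gives $\Pr(\|X\|>8)\le81^me^{-8m}\le e^{-3m}$. Then (4.2) gives (4.3) if $\gamma t\le1$.

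Now consider walks $(i_0,\dots,i_{2n})\in\{1,\dots,m\}^{2n+1}$. Let $\sigma_l$ be the signature of $\{i_{2l-1},i_{2l}\}$, for $l=1,\dots,n$. Call the walk *good* if:

1. its vertices have different colors;
2. the sets $\sigma_1,\dots,\sigma_n$ are pairwise disjoint;
3. there is no sequence $\tau_1<\dots<\tau_n$ with $\tau_l\in\sigma_l$ for all $l$.

For a uniformly random walk these $n$ pairs are independent. Each lies in a given $E_\tau$ with probability at most $2\ell/m^2=2p/t+o(1)$. Up to $o(1)$, the three conditions therefore fail with probabilities at most

$$\frac{(2n+1)^2}{2L},\qquad \frac{n^2}2\,t\Big(\frac{2p}t\Big)^2,\qquad \binom tn\Big(\frac{2p}t\Big)^n\le\Big(\frac{2ep}n\Big)^n .$$

*Thus, for large $m$, at least a fraction $1-2\beta$ of the walks are good.*

Let $H_{ij}$ be the sum of $\prod_{s=1}^{2n}G_{i_si_{s-1}}$ over the good walks from $j$ to $i$. Grouping the walks by their colors and by $\sigma_1,\dots,\sigma_n$ gives

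$$H=\sum X_nW_n\cdots X_1W_1 .\tag{4.4}$$

Here $X_l$ is a block with signature $\sigma_l$, and $W_l$ is the part of $G$ between two colors. The factors in one term involve disjoint sets of entries. There are at most $N_0=L^{2n+1}2^{tn}$ terms.

**Lemma 2.** *There is a constant $c>0$ such that, for every plan and large $m$,*

$$\Pr\left(G\in\mathcal D\ \text{ and }\ \|(U_{2n}(G)-H)Y\|_F>6\sqrt{\beta mq}\right)\le e^{-cmq}.$$

**Proof.** Write $\Delta(G)=U_{2n}(G)-H$. A good walk is a simple path with $2n$ edges. Its monomial is orthogonal, in expectation, to that of any other walk of length at most $2n$ with the same start and end. Indeed, a nonzero expectation requires the other walk to use every edge of the path. Since $U_{2n}$ is monic, $\mathbb E\langle U_{2n}(G),H\rangle$ and $\mathbb E\|H\|_F^2$ both equal $m^{-2n}$ times the number of good walks. Also $\mathbb E\|U_{2n}(G)\|_F^2=(1+o(1))m$. Therefore

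$$\mathbb E\|\Delta(G)\|_F^2\le(1+o(1))m-(1-2\beta)m\le3\beta m .$$

By Markov's inequality and (4.3), the set $\mathcal S=\{G\in\mathcal D:\|\Delta(G)\|_F\le3\sqrt{\beta m}\}$ has probability at least $1/2$.

There is a constant $D_0$ such that, for $G,G'\in\mathcal D$,

$$\|\Delta(G)\|\le D_0,\qquad\|\Delta(G)-\Delta(G')\|_F\le D_0\|G-G'\|_F .$$

The second bound follows by replacing one factor at a time in each product. By Gaussian concentration, $G$ is within Frobenius distance $\sqrt{\beta m}/D_0$ of $\mathcal S$, except with probability $\exp(-\beta m^2/(4D_0^2))$. If also $G\in\mathcal D$, then $\|\Delta(G)\|_F\le4\sqrt{\beta m}$. For such a $G$, apply (4.1) to $Y$, with $B=I_q\otimes\Delta(G)$ and $s=4\beta mq/(3D_0^2)$. ■

## 5 Blocks Read Out of Order

Keep the plan fixed. Modify the algorithm so that it enters a permanent failure state, with output zero, if in some epoch $\tau$ it requests an off-diagonal entry outside $E_\tau$. Runs that follow the plan are unchanged.

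Fix one term of (4.4). Condition on $Y$ and on all entries of $G$ outside $X_1,\dots,X_n$. Assume that $\|Y\|\le2\sqrt m$ and $\|W_l\|\le D$ for all $l$. All probabilities in this section refer to the independent blocks $X_1,\dots,X_n$.

The signatures are disjoint, so each epoch reads at most one of these blocks. Call the sequence of states at the ends of the first few epochs a *record*. Each transition in a given record is a condition on at most one block. *Hence the event that a record has a given value is a product set, and the blocks remain independent when we condition on it.* A record has at most $e^{t(S+1)}$ values.

Put $\tau_0=0$. Let $\tau_l$ be the first element of $\sigma_l$ after $\tau_{l-1}$, or $t+1$ if there is none. The third condition on good walks says that $\tau_n=t+1$. Let $M_l$ be the record of the epochs before $\tau_l$. In particular, $M_n$ determines the output.

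Define $u_0=Y$ and $u_l=X_lW_lu_{l-1}$. Put $D_1=4D^{4n}$. If $X_1,\dots,X_{l-1}$ have norm at most $D$, then

$$\|W_lu_{l-1}\|^2\le D_1m .\tag{5.1}$$

We show that, before epoch $\tau_l$, the algorithm cannot name a subspace of small dimension that contains an appreciable part of $u_l$.

**Lemma 3.** *For each $l\in\{1,\dots,n\}$ and $\eta>0$ there is a constant $c>0$, depending also on $\eta$, with the following property. Suppose $S\le cm^2$ and $m$ is large. If $P$ is a projection of rank at most $cm$ that is determined by $M_l$, then*

$$\Pr\left(\|Pu_l\|_F^2>\eta mq\ \text{ and }\ \|X_1\|,\dots,\|X_l\|\le D\right)\le e^{-cmq}.$$

**Proof.** We begin with an estimate for a block $X$ under its original distribution. Let $P_1,\dots,P_r$ be fixed projections of rank at most $cm$. Let $A_1,\dots,A_r$ be fixed $m\times q$ matrices with mutually orthogonal column spaces and $\|A_j\|^2\le D_1m$. Consider the linear map $B$ from the standardized entries of $X$ to $(P_jXA_j)_{j\le r}$. Orthogonality gives $\|B\|^2\le D_1$. Also

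$$\|B\|_F^2\le\sum_j\operatorname{rank}(P_j)\|A_j\|_F^2/m\le cD_1mqr .$$

If $c\le\eta/(32D_1)$, then (4.1) yields

$$\Pr\Big(\sum_j\|P_jXA_j\|_F^2>\frac{\eta mqr}8\Big)\le\exp\Big(-\frac{\eta mqr}{48D_1}\Big).\tag{5.2}$$

We now use induction on $l$. No epoch before $\tau_1$ reads $X_1$, so $M_1$ is independent of $X_1$. The case $l=1$ follows from (5.2) with $r=1$ and $A_1=W_1Y$.

Let $l\ge2$. Put $A=W_lu_{l-1}$ if $X_1,\dots,X_{l-1}$ have norm at most $D$, and $A=0$ otherwise. Put $\eta'=\eta/(4D^2)$. For any projection $P'$ we have $\|P'W_lu_{l-1}\|_F\le D\|P''u_{l-1}\|_F$, where $P''$ projects onto the range of $W_l^TP'$. Apply the induction hypothesis with $\eta'/D^2$. It gives $c'>0$ such that, when $S\le c'm^2$,

$$\Pr\left(\|P'A\|_F^2>\eta'mq\right)\le e^{-c'mq}\tag{5.3}$$

for every $P'$ of rank at most $c'm$ that is determined by $M_{l-1}$.

Call a value $\mu$ of $M_{l-1}$ *typical* if its probability is at least $e^{-mq-t(S+1)}$ and

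$$\Pr\left(\|P'A\|_F^2>\eta'mq\mid\mu\right)\le e^{-c'mq/2}\quad\text{for all fixed }P'\text{ of rank at most }c'm.\tag{5.4}$$

The values that fail the first requirement have total probability at most $e^{-mq}$. For each value that fails (5.4), select a violating $P'$ and use this selection in (5.3). It follows that those values have total probability at most $e^{-c'mq/2}$.

Fix a typical $\mu$. None of the epochs $\tau_{l-1},\dots,\tau_l-1$ reads $X_l$. Given $\mu$, the pair $(P,A)$ is therefore a function of the other blocks, and is independent of $X_l$. Let $\nu$ be its conditional distribution, and define

$$g(X)=\mathbf 1[\|X\|\le D]\ \nu\left(\|PXA\|_F^2>\eta mq\right).$$

The conditional probability that we must bound is $\mathbb E[g(X_l)\mid\mu]$. Put $r=\lfloor c'm/q\rfloor$. By Jensen's inequality and typicality,

$$\mathbb E[g(X_l)\mid\mu]^r\le\mathbb E[g(X_l)^r\mid\mu]\le e^{mq+t(S+1)}\ \mathbb E\,g(X)^r,\tag{5.5}$$

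where $X$ has the original distribution of $X_l$.

Let $(P_j,A_j)$, $j\le r$, be independent samples from $\nu$, independent of $X$. Then $\mathbb E\,g(X)^r$ is the probability of the event

$$\|X\|\le D\quad\text{and}\quad\|P_jXA_j\|_F^2>\eta mq\ \text{ for all }j\le r.\tag{5.6}$$

Write $A_j=A_j'+A_j''$, where $A_j'$ is the projection of $A_j$ onto the span of the columns of $A_1,\dots,A_{j-1}$. This span has dimension at most $c'm$. Call $j$ *fresh* if $\|A_j'\|_F^2\le\eta'mq$. Applying (5.4) successively shows that fewer than $r/2$ indices are fresh with probability at most $2^re^{-c'mqr/4}$.

On (5.6), every fresh $j$ satisfies

$$\|P_jXA_j''\|_F>\sqrt{\eta mq}-D\sqrt{\eta'mq}=\tfrac12\sqrt{\eta mq}.$$

The matrices $A_j''$ have orthogonal column spaces, and $\|A_j''\|^2\le D_1m$ by (5.1). If at least $r/2$ indices are fresh, we may thus apply (5.2) conditionally on the samples. Altogether, for large $m$,

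$$\mathbb E\,g(X)^r\le2^re^{-c'mqr/4}+e^{-\eta mqr/(48D_1)}\le e^{-c''mqr},$$

where $c''=\frac12\min\{c'/4,\ \eta/(48D_1)\}$.

For large $m$ we have $mqr\ge c'm^2/2$. If $c\le c'c''/(8t)$, the factor $e^{mq+t(S+1)}$ in (5.5) is at most $e^{c''mqr/2}$. Hence $\mathbb E[g(X_l)\mid\mu]\le e^{-c''mq/2}$. The probability in the lemma is therefore at most

$$e^{-mq}+e^{-c'mq/2}+e^{-c''mq/2}.$$

A sufficiently small $c\le c'$ completes the induction. ■

## 6 Proof of the Lower Bound

**Proof of Theorem 2.** Fix a plan, and let $P$ belong to the output of the modified algorithm. Its rank is at most $q$. Apply Lemma 3 to each term of (4.4), with $l=n$ and $\eta=\beta/N_0^2$. Together with Lemma 2 this gives a constant $c_1>0$ with the following property. If $S\le c_1m^2$, then outside an event of probability $e^{-c_1mq}$, the conditions $G\in\mathcal D$ and $\|Y\|\le2\sqrt m$ imply

$$\|PU_{2n}(G)Y\|_F\le6\sqrt{\beta mq}+N_0\sqrt{\eta mq}=7\sqrt{\beta mq}.$$

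The constant $c_1$ does not depend on $q$. By (4.2), we can choose $\gamma$ so small that there are at most $e^{c_1mq/2}$ plans in either case. Every run follows one of them. A union bound over the plans, with (4.3) and $Y^TY/m\to I_q$, proves the theorem. ■

**Proof of Theorem 1.** Put

$$n=\Big\lfloor\frac{\sqrt C}9\ln\frac1{9\epsilon}\Big\rfloor,\qquad\beta=\frac\epsilon{300C},\qquad p=\frac n6\,\beta^{1/n}.\tag{6.1}$$

Write $\lambda=\sqrt C\ln(1/\epsilon)$. The assumptions give $n\ge1$, $n\ge\lambda/36$ and $\ln(1/\beta)\le2\lambda$. Hence $p\ge c_0\lambda$ for an absolute $c_0>0$. By (3.4), $\rho^{2n}\ge3\sqrt\epsilon$.

Let $\gamma_0\le1$ be the constant of Theorem 2. Suppose an algorithm of kind (a) or (b), with $\gamma_0$ in place of $\gamma$, has cost at most $pm^2$. Run it on (3.1). By Lemma 1, each column that satisfies (2.2) contributes at least $\epsilon m/(3C)$ to $\|PU_{2n}(G)Y\|_F^2$. By Theorem 2, with probability tending to one there are at most $147\beta Cq/\epsilon<q/2$ such columns. But $\epsilon$-accuracy makes their expected number at least $(2/3-o(1))q$. This is a contradiction.

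In case (c), run $\lceil1/\gamma_0\rceil$ copies of the algorithm, with the same coins, on different groups of target vectors. They request the same rows. Together they form an algorithm of kind (b), with the same cost and at most $2S/\gamma_0$ bits. So $\gamma=\gamma_0^2/2$ serves for all three cases. ■

For fixed $\epsilon$ and $C\to\infty$, the value of $p$ in (6.1) is asymptotic to $\sqrt C\ln(1/(9\epsilon))/54$. The constant $\gamma$ is very small, and we have not tried to optimize it.

With probability tending to one, the hard matrices $\tilde K$ have condition number at most $3C$. So the proof also applies to general dense positive definite systems of fixed, large condition number $\kappa$. Within the classes of Theorem 1, they require $\Omega(m^2\sqrt\kappa\ln(1/\epsilon))$ entry accesses, which is the order of the classical bound for CG.

## 7 Unrestricted Selection of Rows

Case (b) needs many target vectors. At high accuracy, these can be packed into the digits of a single real target vector. This gives a bound for every row algorithm, including SMO with any rule for selecting rows.

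**Theorem 3.** *For every $p>0$ there are $\gamma,a>0$ such that the following holds for large $m$. For $C=1$ and one real target vector, every $m^{-a}$-accurate row algorithm with at most $\gamma m^2$ bits has cost greater than $pm^2$.*

**Proof.** Choose $n$ with $(6p/n)^n\le\beta=1/100$. Take $\gamma$ from Theorem 2, and put $q=\lceil1/\gamma\rceil$ and $Q=m^{4n+4}$. Let $N$ be obtained by rounding each entry of $m^2G$ to the nearest integer. Then $\|N/m^2-G\|\le1/m$, and $\|N\|\le3m^2$ with probability tending to one. Give the algorithm the problem

$$K=I-2Q^{-q}N,\qquad y=\sum_{l=0}^{q-1}Q^{-l}y_{l+1}.$$

This $K$ is admissible when $\|N\|\le3m^2$, and each of its rows is computed from the same row of $G$. The solution satisfies

$$2\alpha^\star=\sum_{j\ge0}\sum_{l=0}^{q-1}Q^{-jq-l}N^jy_{l+1}.$$

The entries of $N^jy_{l+1}$ are integers of size at most $(3m^2)^j\sqrt m$. For $j\le2n$ this is below $Q/10$. Put $s=(2n+1)q-1$. For large $m$, the terms with $j>2n$ contribute at most $Q^{-s}/10$ to each coordinate.

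Take $a=2(4n+4)(s+1)$. Since $\tilde K\succeq I$ and $\|y\|\le2\sqrt m$, (2.2) gives $\|2\alpha-2\alpha^\star\|\le4\sqrt m\,Q^{-s-1}\le Q^{-s}/10$. Round $2Q^s\alpha$ to the nearest integer vector. Its balanced digits in base $Q$ are exactly the vectors $N^jy_{l+1}$ with $j\le2n$.

With probability at least $2/3-o(1)$ we can therefore output $U_{2n}(N/m^2)Y$, using no further requests. This differs from $U_{2n}(G)Y$ by $o(\sqrt m)$ in Frobenius norm. For this output, (3.2) gives $\|PU_{2n}(G)Y\|_F^2=(1-o(1))mq$. If the cost were at most $pm^2$, Theorem 2 would bound the same quantity by $0.49\,mq$ with probability tending to one. ■

## 8 Primal Problem with $b$

When the threshold $b$ is present, the dual (2.1) has the constraint $e\cdot\alpha=0$, where $e$ is the vector of ones. Its optimal value is

$$f_b^\star=f^\star-\frac{(e^T\tilde K^{-1}y)^2}{2\,e^T\tilde K^{-1}e}.\tag{8.1}$$

Consider the problems of section 3. By (3.5), $\tilde K^{-1}Y=4RY(I-Y^TRY/m)^{-1}$. Since $Y$ is independent of $R$, the entries of $e^T\tilde K^{-1}Y$ are $O(\sqrt m)$ in probability. Also $e^T\tilde K^{-1}e\ge m/3$ with probability tending to one. So $f^\star-f_b^\star$ is bounded in probability, while $f^\star$ is of order $m$.

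With probability tending to one, a feasible $\alpha$ with $f_b^\star-f(\alpha)\le\epsilon f_b^\star$ therefore satisfies (2.2) with tolerance $2\epsilon$. *The lower bound of Theorem 1 thus holds for the formulation with threshold, with $\epsilon$ replaced by $2\epsilon$ in its numerical assumptions and in the bound.*

## 9 Conclusion

For fixed $C$ and small fixed $\epsilon$, and for the algorithms of Theorem 1, training an LS-SVM with subquadratic memory requires recomputing the kernel matrix $\Omega(\sqrt C\ln(1/\epsilon))$ times in the worst case. Without the threshold this order is attained. Within these classes, the growth of cost with $C$ is a consequence of limited memory, and no reordering of evaluations or compression of kernel values removes it.

We have not proved the tight bound for label-dependent row selection with one target vector, for unrestricted adaptive selection of single entries, or for $C$ growing polynomially with $m$. The hard instances use general positive semidefinite matrices, so a particular kernel such as the Gaussian may be easier.
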